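# The Price of Discounting in Energy-Efficient Transmission Scheduling

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

In this paper, we determine how well a discounted Markov decision process (MDP) can trade average energy against average delay on a fading link. Fu and van der Schaar learn the solution of such an MDP with a discount factor $\alpha$, and they move along the trade-off by adjusting a Lagrange multiplier. We prove that, at mean backlog $D$, the exact solution exceeds the minimum energy by $\Theta(D^{-2}+\sqrt{1-\alpha}/D)$, uniformly in $\alpha$. Thus every fixed discount factor misses the optimal order $D^{-2}$. We then allow any fixed convex holding cost in place of the delay. If the horizon $1/(1-\alpha)$ is $o(D^2)$, no such cost does better than $\Gamma/D^2$ along the trade-off, for an explicit constant $\Gamma$. This is at least $\pi/3$ times the optimum. The bound is exact: subtracting a logarithm from the delay attains it for every fixed $\alpha$, including $\alpha=0$.

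## I. INTRODUCTION

A transmitter on a fading link saves energy by holding data until the channel is good. As the permitted mean backlog $D$ grows, the average energy approaches that of water-filling. In this large delay region, a scheduler is judged by how fast its excess energy $\Delta$ vanishes.

Berry and Gallager [2] proved that $\Delta=\Omega(D^{-2})$ for every scheduler. The quadratic Lyapunov method [3] guarantees $O(1/D)$. Neely [4] obtained $O(D^{-2}\log^2D)$, and further asymptotic bounds appear in [5]. The same orders arise in the pricing of queues [6][7], where fully dynamic policies avoid the logarithm. The near-optimal policies in these works are designed for the average criterion, and their shape is chosen anew for each target.

Fu and van der Schaar [1] proceed differently. They fix a utility and a discount factor, learn the post-decision state-value function online, and meet the energy budget through a single multiplier $\lambda$. They interpret Lyapunov methods as the special case in which this function is prescribed. Their guarantees concern the discounted objective. However, the method is evaluated by average delay and energy, with $\alpha=0.95$, and is presented as near-optimal for both small and large delays. We ask how far such a design can go if the learning is perfect.

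Existing links between the two criteria do not answer this question. Vanishing-discount arguments [8] let $\alpha\to1$ with $\lambda$ fixed. Quantitative reductions [9][10] require a finite mixing time or bias span, and both are infinite here. Moreover, retuning $\lambda$ compensates for part of the discounting, so whole trade-off curves must be compared.

We give matching lower and upper bounds, first for the delay cost used in [1] and then for the best of all holding costs. To our knowledge, neither was known. The second result also identifies an asymptotically best fixed Lyapunov function for this link. Table 1 places the results among earlier ones.

Table 1. Excess energy in the large delay region

| Method | Adjusted to the target | Excess energy |
|---|---|---|
| Any scheduler [2] | Anything | $\Omega(D^{-2})$ |
| Quadratic Lyapunov function [3] | $\lambda$ | $O(D^{-1})$ |
| Buffer partitioning [4] | Lyapunov function | $O(D^{-2}\log^2D)$ |
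| Discounted delay cost (Theorem 1) | $\lambda$ and $\alpha$ | $\Theta(D^{-2}+\sqrt{1-\alpha}/D)$ |
| Best fixed cost, horizon $o(D^2)$ (Theorems 2, 3) | $\lambda$ and $\alpha$ | $(\Gamma+o(1))D^{-2}$ |

Section II defines the model, and Section III describes the discounted solution by its water level. Section IV treats the delay cost, Section V treats arbitrary costs, and Section VI concludes. The longer proofs are in the Appendix.

## II. FORMULATING THE DELAY-ENERGY TRADE-OFF

In slot $t$, the transmitter observes the backlog $x_t$ and the channel state $h_t$. It sends $y_t\in[0,x_t]$ at energy cost $c(h_t,y_t)$. This leaves the post-decision backlog $z_t=x_t-y_t$, and $x_{t+1}=z_t+a_t$. This is the single-queue model of [1], except that we take the buffer to be infinite, so that energy cannot be saved by losing data.

*Assumption 1*: The channel is a finite irreducible Markov chain with transition matrix $P$ and stationary law $(p_h)$. The arrivals are i.i.d. in $[0,a_{\max}]$, have mean $\bar a>0$, and are independent of the channel.

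*Assumption 2*: Each $c(h,\cdot)$ is increasing and $C^2$ on $[0,\infty)$, with $c''\ge c_0>0$.

The rate at *water level* $\theta$ is
$$r_h(\theta)=\arg\min_{y\ge0}\,[c(h,y)-\theta y].$$
It is non-decreasing and $1/c_0$-Lipschitz in $\theta$. Let $\bar r=\sum_hp_hr_h$, define $\theta^*>0$ by $\bar r(\theta^*)=\bar a$, and write $r_h^*=r_h(\theta^*)$. Let
$$\sigma^2=\lim_{T\to\infty}\frac1T\operatorname{Var}\sum_{t<T}(a_t-r^*_{h_t}).$$

*Assumption 3*: $\sigma^2>0$, and $c'(h,0)\ne\theta^*$ for every $h$.

Then $s_h=r_h'(\theta^*)$ exists. It equals $1/c''(h,r_h^*)$ if $r_h^*>0$ and is zero otherwise. We put
$$S=\sum_hp_hs_h,\qquad \mu=\frac{\sigma^2}{2S},\qquad \Gamma=\frac{\sigma^4}{S}.$$

A *steady state* is a random triple $(X,H,Y)$ with $0\le Y\le X$ and $EX<\infty$, such that $(X-Y+A,H')$ has the law of $(X,H)$. Here $A$ is a fresh arrival and $H'$ is the next channel state. Its mean backlog and excess energy are
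$$D=EX,\qquad \Delta=Ec(H,Y)-\sum_hp_hc(h,r_h^*).$$
By Little's law, the mean delay is $D/\bar a$. The optimal trade-off $\Delta^*(D)$ is the infimum of $\Delta$ over all steady states with mean backlog at most $D$.

Define the shortfall $b=r_h^*-y$ and the loss $\ell=c(h,y)-c(h,r_h^*)+\theta^*b$. Every steady state has $Eb=0$, so $\Delta=E\ell$. The definition of $r_h$ gives
$$\ell\ge c_0b^2/2,\qquad\text{and}\qquad \ell\le(\theta-\theta^*)^2/c_0\ \text{ if }y=r_h(\theta).\tag{1}$$

Below, $\kappa$ and $C$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on the channel, the arrival law and $c$. We write $y_{\max}=\max_hr_h(\theta^*+1)$.

## III. WATER-LEVEL BASED DYNAMIC PROGRAMMING

A *holding cost* is a convex, non-decreasing $C^1$ function $F$ on $[0,\infty)$ of polynomial growth. The utility $-F(x-y)$ is then concave and supermodular, as required in [1]. The *delay cost* is $F(z)=z$.

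For $\alpha\in[0,1)$ and $\lambda>0$, the *$(F,\alpha,\lambda)$-policy* minimizes $E\sum_t\alpha^t[F(z_t)+\lambda c(h_t,y_t)]$. After division by $\lambda$, its Bellman equations are
$$J(x,h)=\min_{0\le y\le x}[c(h,y)+W(x-y,h)],\qquad W(z,h)=\frac{F(z)}\lambda+\alpha E_hJ(z+A,H').\tag{2}$$
For $\alpha=0$, the policy minimizes $F(x-y)+\lambda c(h,y)$ in each slot. This is the drift-plus-penalty rule with Lyapunov function $F$.

Put
$$\rho=1-\alpha,\qquad w(z)=\frac{F'(z)}{\lambda\rho}.$$

**Lemma 1**: The derivative $\theta(x,h)=\partial_xJ(x,h)$ exists, is continuous and non-decreasing in $x$, and satisfies $0\le\theta\le\sup w$. The policy sends $y=r_h(\theta(x,h))$. With $z=x-y$,
$$\theta(x,h)\le\rho\,w(z)+\alpha E_h\theta(z+A,H'),\quad\text{with equality if }z>0.\tag{3}$$

Proof: See Appendix A.

The next lemma converts bounds on the water level into bounds on the steady state. Part (i) is the bound of [2], included for completeness.

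**Lemma 2**:

(i) Every steady state with $D\ge C$ has $\Delta\ge\kappa/D^2$.

(ii) If $Y\le y_{\max}$ in a steady state, then $\Pr(s\le X\le s+1)\le CE|b|$ for all $s$.

(iii) Suppose that $\theta(x,h)\ge\theta^*+\delta$ for all $h$ and all $x\ge x_1$, where $0<\delta\le1$. Then the policy has a steady state, and each of its steady states satisfies $\Pr(X>x_1+s)\le Ce^{-\kappa\delta s}$.

(iv) Let $v=x+x_0$, where $x_0$ is sufficiently large. Suppose that
$$\theta(x,h)-\theta^*\le-\frac{3\mu}{2v}+e(x),\qquad 0\le e(x)\le\frac v{x_0}.$$
Then each steady state of the policy satisfies $Ev^{-j-1}\le CE[e(X)v^{-j}]$ for $j\in\{1,5/4\}$.

Proof: See Appendix B.

## IV. DISCOUNTED SCHEDULING WITH THE DELAY COST

In this section, we find the trade-off produced by the objective simulated in [1].

**Theorem 1**: Let $F(z)=z$. The $(F,\alpha,\lambda)$-policy has a steady state if and only if $\lambda(1-\alpha)\theta^*<1$. There are constants $\kappa,C,D_0$, independent of $\alpha$ and $\lambda$, such that each of its steady states with $D\ge D_0$ satisfies
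$$\kappa\left(\frac1{D^2}+\frac{\sqrt{1-\alpha}}D\right)\le\Delta\le C\left(\frac1{D^2}+\frac{\sqrt{1-\alpha}}D\right)\tag{4}$$
and
$$\Delta\le\Delta^*(D)+C(1-\alpha).\tag{5}$$
For every $\alpha$, each $D\ge D_0$ is attained for some $\lambda$.

Proof: See Appendix C.

For a fixed $\alpha$, Eq. (4) gives the order $1/D$, which the quadratic Lyapunov method already guarantees without learning. The optimal order is reached exactly when the horizon is $\Omega(D^2)$. If the horizon grows faster than $D^2$, then Eq. (5) gives $\Delta/\Delta^*(D)\to1$.

The loss has a simple cause. An empty buffer wastes good channel states, so a good scheduler slows down gently and well in advance. The discounted scheduler only notices the empty buffer from a distance of order $1/\sqrt{1-\alpha}$. It therefore brakes sharply, which is expensive when $c$ is convex.

## V. DISCOUNTED SCHEDULING WITH AN ARBITRARY HOLDING COST

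A designer may try to repair this loss by changing the utility. In this section, we find exactly how much can be gained.

### A. Limit of the scaled backlog

Call a probability density $\psi$ *regular* if it is absolutely continuous on $\mathbb R$ and vanishes on $(-\infty,0]$. Let $m(\psi)$ be its mean, and let $I(\psi)=\int_{\psi>0}\psi'^2/\psi$ be its Fisher information.

**Lemma 3**: Consider steady states of $(F_n,\alpha_n,\lambda_n)$-policies, indexed by scales $n\to\infty$. Suppose that $D_n=O(n)$, $\Delta_n=O(n^{-2})$ and $\rho_nn^2\to\infty$. Then the following hold along a subsequence.

(i) $X/n$ converges in law to a regular density $\psi$, and $D_n/n\to m(\psi)$.

(ii) The set $\{\psi>0\}$ is an interval. At almost every $u$ in it,
$$n\,(w_n(nu)-\theta^*)\to-\mu\,\psi'(u)/\psi(u).\tag{6}$$

(iii) $\liminf n^2\Delta_n\ge\Gamma I(\psi)/8$. If $n^2\ell$ is uniformly integrable, then $n^2\Delta_n\to\Gamma I(\psi)/8$.

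Proof: See Appendix D.

### B. Lower bound for every fixed holding cost

When $F$ is fixed, changing $\alpha$ or $\lambda$ only multiplies $w$ by a constant. In Eq. (6), this adds a constant to $\psi'/\psi$. Different operating points therefore produce exponential tilts of one density. These tilts cannot all be efficient.

**Lemma 4**: Let $\psi$ be regular, and let $\psi_s(u)\propto\psi(u)e^{-su}$. Then
$$\sup_{s>0}I(\psi_s)\,m(\psi_s)^2\ge8.$$

Proof: Suppose that the supremum is $B<8$. Let $U$ have density $\psi_s$, and put $\beta=\psi_s'/\psi_s$. Integration by parts gives $E\beta(U)=0$ and
$$E(U+t)^{-2}=E[\beta(U)/(U+t)],\qquad t>0.$$
By the Cauchy–Schwarz inequality, the left side is at most $I$. Letting $t\to0$, we obtain $EU^{-2}\le I$ and $EU^{-2}=E[\beta(U)/U]$. Since $E\beta(U)=0$, it follows that
$$(EU^{-2})^2\le I\operatorname{Var}(U^{-1}).\tag{7}$$

Define $N_j(s)=\int u^j\psi(u)e^{-su}du$, $R_1=N_0/N_{-1}$ and $R_2=N_{-1}/N_{-2}$. Then $R_2\le R_1$, and Eq. (7) reads $1/I\le R_2(R_1-R_2)$. We also have the identity
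$$(2R_1-R_2)^2-8R_2(R_1-R_2)=(2R_1-3R_2)^2.$$
Together with $m^2\le B/I$, these give $2R_1-R_2\ge(1+\tau)m$, where $\tau=\sqrt{8/B}-1>0$.

Let $Q=N_{-2}N_0/N_{-1}^2$. Since $N_j'=-N_{j+1}$,
$$(\ln Q)'=2R_1-R_2-m\ge\tau m=-\tau(\ln N_0)'.$$
As $s\to\infty$, we have $N_0\to0$, and hence $Q\to\infty$. But Jensen's inequality gives $Q=EU^{-2}/(EU^{-1})^2\le Im^2\le B$, a contradiction. ∎

**Theorem 2**: Fix any holding cost $F$. Consider steady states of $(F,\alpha_j,\lambda_j)$-policies that sweep the large delay region, in the sense that $D_j\to\infty$ and $D_{j+1}/D_j\to1$. If $(1-\alpha_j)D_j^2\to\infty$, then
$$\limsup_{j\to\infty}D_j^2\Delta_j\ge\Gamma.$$

Proof: See Appendix E.

The cost $F$ may be designed with full knowledge of the link. The only restriction is that the same $F$ serves all targets.

### C. A holding cost that attains the bound

**Theorem 3**:

(i) Fix $\alpha\in[0,1)$ and $\gamma\ge2$, and let
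$$F(z)=z-z_0\ln(1+z/z_0),\qquad z_0=\gamma\mu/\theta^*.\tag{8}$$
Choose $\lambda$ so that $1/(\lambda\rho)=\theta^*+\mu/n$. Steady states exist for large $n$, and as $n\to\infty$ they satisfy
$$\frac Dn\to\gamma+1,\qquad D^2\Delta\to\frac{(\gamma+1)^2}{8(\gamma-1)}\,\Gamma.$$
For $\gamma=3$, the limit is $\Gamma$.

(ii) $\limsup_{D\to\infty}D^2\Delta^*(D)\le3\Gamma/\pi$.

Proof: See Appendix F.

Consequently, every family in Theorem 2 has $\limsup\Delta_j/\Delta^*(D_j)\ge\pi/3$. With a horizon $o(D^2)$, no fixed holding cost is asymptotically optimal. With a horizon that grows faster than $D^2$, the plain delay cost is.

### D. Comparison with other representative methods

At a fixed discount factor, Theorems 2 and 3 show that learning the value function gains nothing to leading order in the large delay region. The best constant is already attained at $\alpha=0$, by using Eq. (8) as a Lyapunov function. This does not affect the advantage reported in [1] for small delays.

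For the energy function $c(h,y)=(2^y-1)/g_h$ used in [1], the best parameter is
$$z_0=\frac{3\sigma^2\ln2}{2p_{\rm on}},$$
where $p_{\rm on}$ is the probability that water-filling transmits. Any larger $z_0$ still gives the order $D^{-2}$.

The idea of pushing the queue strongly away from zero appears in [2][4][7]. Meyn [11] perturbs Lyapunov functions so that their derivative vanishes at an empty queue, as it does in Eq. (8). Minimizing Fisher information at one given mean is a known problem, solved by an Airy function [12], and we do not claim that $3/\pi$ is optimal. Lemma 4 differs in that it constrains a whole exponential family.

## VI. CONCLUSIONS

We have found the order of the trade-off reached by discounted scheduling, for every discount factor. We have also found the exact limit on what a better holding cost can achieve when the horizon is $o(D^2)$. The results concern exact solutions, bounded arrivals and a lossless buffer. The transient of the learning algorithm and the case of several priority queues are not treated.

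## Appendix

*Appendix A: Proof of Lemma 1*

Run value iteration from $J_0=0$. Suppose that $J_i$ is convex, non-decreasing and $C^1$ in $x$, with derivative $\theta_i$. Then
$$W_i'(z,h)=\rho w(z)+\alpha E_h\theta_i(z+A,H'),$$
and $J_{i+1}$ is convex. At the optimal pair $(y,z)$, we have $c'(h,y)\le W_i'(z,h)$ if $y>0$, and the reverse inequality if $z>0$. For $x>0$, the multiplier of the constraint $y+z=x$ is therefore unique, and
$$\theta_{i+1}(x,h)=\min\{c'(h,y),W_i'(z,h)\}=\max_{0\le y'\le x}\min\{c'(h,y'),W_i'(x-y',h)\}.\tag{9}$$
This function is continuous and non-negative, which completes the induction.

By Eq. (9), the supremum of $|\theta_{i+1}-\theta_i|$ on $[0,x]$ is at most $\alpha$ times the supremum of $|\theta_i-\theta_{i-1}|$ on $[0,x+a_{\max}]$. Since $\theta_1\le\rho w$ grows polynomially, the $\theta_i$ converge locally uniformly. Hence Eq. (9) holds for $J$ and $W$, which gives Eq. (3) and $y=r_h(\theta)$. The bound $\theta\le\sup w$ follows by induction. ∎

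*Appendix B: Proof of Lemma 2*

We use the classical perturbed test function method [13]. For an action $y=r_h^*-b$, write
$$\mathcal L\Phi(x,h)=E_h\Phi(x-y+A,H')-\Phi(x,h).$$
In a steady state, $E\mathcal L\Phi=0$ whenever $\Phi$ grows at most linearly.

Let $\xi=A-r_h^*$. Choose solutions of the Poisson equations
$$\chi-P\chi=\bar a-r^*,\qquad \chi_k-P\chi_k=1_{\{k\}}-p_k,$$
$$(\omega-P\omega)(h)=E_h[\xi^2/2+\xi\chi(H')]-\sigma^2/2.$$
Each right side has mean zero under $p$. For the last one, note that $\xi+\chi(H')-\chi(H)$ is a martingale difference, whose variance is $\sigma^2=E\xi^2+2E\xi\chi(H')$.

For a $C^3$ function $f$ and locally Lipschitz functions $g_k$, put
$$\hat f=f+\chi(h)f'+\omega(h)f'',\qquad \tilde g=\sum_k\chi_k(h)g_k,\qquad \bar g=\sum_kp_kg_k.$$
Let $\|\cdot\|$ denote the supremum over $[x-y,x+a_{\max}]$. The backlog moves by $\xi+b$, and $\xi$ is bounded. Taylor expansion and the Poisson equations give
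$$\mathcal L\hat f=bf'+\tfrac{\sigma^2}2f''+O\big((1+|b|)(|b|\,\|f''\|+\|f'''\|)\big),\tag{10}$$
$$\mathcal L\tilde g=\bar g-g_h+O\big((1+|b|)\max_k\|g_k'\|\big).\tag{11}$$

(i) Take $f'=e^{-x/D}$. Jensen's inequality gives $Ee^{-X/D}\ge e^{-1}$, so $\kappa/D\le E|b|+Eb^2+D^{-2}$. Hence $Eb^2\ge\kappa/D^2$ for large $D$, and Eq. (1) applies.

(ii) Take $f'=T\arctan((x-s)/T)$, with $T$ a large constant. Then $\|f''\|\le1$ and $\|f'''\|\le Cf''/T$. Eq. (10) gives
$$Ef''\le CT\,E|b|+(C/T)Ef''.$$
The last term can be absorbed, and $f''\ge1/2$ on $[s,s+1]$.

(iii) Consider a stationary version of the chain. Above $x_1$, the increment of the backlog is at most $a_t-r_{h_t}(\theta^*+\delta)$, whose mean is at most $-\kappa\delta$. By the law of large numbers, the backlog was almost surely below $x_1$ at some past time. Looking back to the last such time gives
$$X\le x_1+a_{\max}+\sup_{i\ge0}\sum_{t=-i}^{-1}\big(a_t-r_{h_t}(\theta^*+\delta)\big).$$
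By the Poisson equation for the reversed channel, the sum is at most $M_i-\kappa\delta i+C$, where $M_i$ is a martingale with bounded increments. Hoeffding's exponential supermartingale gives the tail bound.

The same bound holds at all times for the chain started empty with a stationary channel. The policy is continuous, so a limit of the time-averaged laws is a steady state.

(iv) Here $o(1)$ refers to $x_0\to\infty$. The hypotheses give $1+|b|+y\le Cv/x_0$. Eq. (10) with $f'=v^{-j}$ therefore yields
$$E[(b-\tau|b|)v^{-j}]\le(j\sigma^2/2+\tau)Ev^{-j-1},\qquad \tau=C/x_0.$$
The bound on $\theta$ implies $b\ge(\frac32\mu s_h-o(1))/v-Ce(x)$. A bound of the same form holds for $b-\tau|b|$, which is an increasing Lipschitz function of $b$. Eq. (11) gives
$$E[s_Hv^{-j-1}]=(S+o(1))Ev^{-j-1}.$$
Since $S\mu=\sigma^2/2$, we obtain $(\frac32-j-o(1))Ev^{-j-1}\le CE[e(X)v^{-j}]$. ∎

*Appendix C: Proof of Theorem 1*

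Here $w$ is constant. Write $w=\theta^*+\varepsilon$ and $\nu=\rho\varepsilon$. If $\varepsilon\le0$, then $b\ge0$. A steady state would then have $b=0$, contradicting Lemma 2(ii). We therefore assume $\varepsilon>0$.

*Step 1: Comparison functions.* Let $q$ be smooth on $[-y_{\max},\infty)$, and let $0<\eta\le1$. Define
$$b_k=r_k^*-r_k(\theta^*+\min\{q,\eta\}),\qquad g_k=b_kq',\qquad \Theta=\theta^*+\hat q+\tilde g.$$
Then $\Theta=\theta^*+q+O(|q'|+|q''|)$. We evaluate $\mathcal L\Theta$ at the action
$$y_\Theta=r_h(\min\{\Theta,\theta^*+\eta\}),$$
whose shortfall is bounded and equals $b_h+O(|q'|+|q''|)$. Adding Eqs. (10) and (11) gives
$$\mathcal L\Theta=\bar bq'+\tfrac{\sigma^2}2q''+O\big((\|q'\|+\|q''\|)^2+\min\{|q|,1\}\|q''\|+\|q'''\|\big).\tag{12}$$

Let $\mathcal R=\alpha\mathcal L\Theta+\rho(w-\Theta)$. We claim the following.

(a) If $\mathcal R\le0$ and $\Theta$ is bounded below, then $\theta\le\Theta$.

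(b) If $\mathcal R\ge0$, $\Theta\le\theta^*+\eta$, and $\Theta\le0$ for $x\le y_{\max}$, then $\theta\ge\Theta$.

For (a), suppose that $d=\sup(\theta-\Theta)>0$. Wherever $\theta>\Theta$, we have $y\ge y_\Theta$. Eq. (3) and the monotonicity of $\theta$ then give
$$\theta\le\rho w+\alpha E_h\theta(x-y_\Theta+A,H')\le\Theta+\mathcal R+\alpha d.$$
Thus $d\le\alpha d$, a contradiction.

For (b), wherever $\Theta>\theta\ge0$, we have $y\le y_\Theta\le y_{\max}<x$. Eq. (3) is an equality there, and the same argument applies with the inequalities reversed.

*Step 2: Lower bound on the water level.* Let $K$ be large, $L=K/\sqrt\rho$, $\eta=1$ and $0<\delta\le\min\{\varepsilon,1\}$. Take $q=\delta-\phi$, where
$$\phi(x)=2(\theta^*+1)\frac{Ke^{-x/L}}{x+K},\qquad \zeta(x)=\frac1{x+K}+\frac1L.$$
Then $q'=\phi\zeta$, $|q^{(i)}|\le6\phi\zeta^i$ for $i=2,3$, and $\zeta\le2/K$ for $x\ge0$. For large $K$, the functions $\phi$ and $\zeta$ change by at most a factor of 2 in one slot, and $|\Theta-\theta^*-q|\le\phi/4$. This gives the last two conditions of (b).

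Since $\bar b\ge\kappa\phi-C\delta$, Eq. (12) gives
$$\mathcal L\Theta\ge\phi\zeta(\kappa\phi-C_1\delta-C_1\zeta),$$
with $\kappa$ and $C_1\ge1$ independent of $K$. For $x\le L$ we have $\phi\ge K\zeta/9$, and for $x>L$ we have $\zeta^2\le4\rho/K^2$. We may therefore fix $K$ so that $\kappa\phi\zeta+\rho/4\ge2C_1\zeta^2$ everywhere. Using $w-\Theta\ge\varepsilon-\delta+3\phi/4$, we get
$$\mathcal L\Theta+\rho(w-\Theta)\ge\phi\,[C_1\zeta(\zeta-\delta)+\rho/2]+\rho(\varepsilon-\delta).\tag{13}$$

We choose $\delta$ according to two cases.

- *Short horizon*, $C_1\varepsilon^2\le\rho$. Take $\delta=\varepsilon$. The bracket in Eq. (13) is then non-negative.
- *Long horizon*, $C_1\varepsilon^2>\rho$. Take $\delta=\kappa_1\min\{\nu^{1/3},1\}$, with $\kappa_1$ small. Since $\nu<C_1\varepsilon^3$, we have $\delta\le\varepsilon/2$. The bracket is negative only where $\zeta<\delta$, and there $\phi\le C\delta$. The first term is thus at least $-C\delta^3\ge-\nu/2$, while the second is at least $\nu/2$.

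In both cases Eq. (13) is non-negative. Since $w\ge\Theta$, so is $\mathcal R$. Hence
$$\theta(x,h)\ge\theta^*+\delta-2\phi(x).\tag{14}$$
In particular, $\theta\ge\theta^*+\delta/2$ for $x\ge C/\delta$. By Lemma 2(iii), steady states exist and satisfy
$$D\le C/\delta,\qquad EX^2\le C/\delta^2.\tag{15}$$

*Step 3: Upper bound on the water level.* Let $v=x+x_0$ and take
$$q=-\frac{7\mu}{4v}+\frac v{M^2}.$$
A direct calculation gives
$$-Sqq'+\tfrac{\sigma^2}2q''=-S\big(\tfrac7{16}\mu^2v^{-3}+vM^{-4}\big).$$
Choose $\eta$ small, and then $x_0$ large, so that in particular $q\ge-\eta$.

Where $q\le\eta$, we have $\bar b=-Sq(1+o(1))$ as $\eta\to0$. The error in Eq. (12) is $O((\eta+1/x_0)(v^{-3}+vM^{-4}))$. Hence $\mathcal L\Theta\le-\kappa(v^{-3}+vM^{-4})$ there.

Where $q>\eta$, we have $v\ge\eta M^2$, and $\bar b$ is a negative constant. The error is $O(M^{-4})$, so $\mathcal L\Theta\le-\kappa M^{-2}$ for large $M$.

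In both regions,
$$\mathcal L\Theta\le-\kappa(M^{-3}+M^{-2}/v),\qquad \rho(w-\Theta)\le\nu+C\rho/v.$$
By (a), there are constants $M_0$ and $\kappa_2$ such that
$$\theta-\theta^*\le-\frac{3\mu}{2v}+\frac{2v}{M^2}\quad\text{whenever }M\ge M_0,\ \nu M^3\le\kappa_2,\ \rho M^2\le\kappa_2.\tag{16}$$
These conditions force $\alpha\ge1/2$. We take $x_0$ and then $M_0$ large enough for Lemma 2(iv) to apply.

*Step 4: Short horizon.* Since $\theta\le\theta^*+\varepsilon$ and $Eb=0$, we have $E|b|\le C\varepsilon$. By Lemma 2(ii),
$$\Pr(s\le X\le s+1)\le C\varepsilon\quad\text{for all }s.\tag{17}$$
Since $\Pr(X\le2D)\ge1/2$, Eqs. (15) and (17) give $D=\Theta(1/\varepsilon)$.

For the lower bound, let $b^\circ=r_H(\theta^*+\varepsilon)-Y$. Then $Eb^\circ\ge\kappa\varepsilon$, and $0\le b^\circ\le C\phi(X)$ by Eq. (14). For $T\ge1$, Eq. (17) gives $E[b^\circ;X>TL]\le C\varepsilon e^{-T}$. Fixing a large constant $T$, we obtain
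$$\kappa\varepsilon\le E[b^\circ;X\le TL]\le\big(E(b^\circ)^2\cdot C\varepsilon L\big)^{1/2}.$$
Thus $\kappa\varepsilon\sqrt\rho\le E(b^\circ)^2\le C(\Delta+\varepsilon^2)$. Lemma 2(i) gives $\varepsilon^2\le C\Delta$, and the lower bound in Eq. (4) follows.

For the upper bound, Eqs. (1) and (14) give $\Delta\le C(\varepsilon^2+Ev^{-2})$. Let $M=\kappa_3/\sqrt\rho$, with $\kappa_3$ small enough for the last two conditions in Eq. (16).

If $M<M_0$, then $\rho$ is bounded below, and Eq. (17) gives $Ev^{-2}\le C\varepsilon\sqrt\rho$. Otherwise, apply Lemma 2(iv) with
$$e(x)=\min\{\varepsilon+3\mu/(2v),\ 2v/M^2\}.$$
Together with Eq. (17), this gives
$$Ev^{-2}\le C\varepsilon Ev^{-1}+CE\min\{v^{-2},M^{-2}\}\le C\varepsilon(Ev^{-2})^{1/2}+C\varepsilon/M.$$
In either case, $\Delta\le C(\varepsilon^2+\varepsilon\sqrt\rho)$. This proves Eq. (4). It also gives $\Delta\le C\rho$, and hence Eq. (5).

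*Step 5: Long horizon.* If $D_0$ is large, Eq. (15) forces $\delta$ to be small, so $\delta=\kappa_1\nu^{1/3}$. Since $\rho^3<C_1\nu^2$, we have $\rho\le C\delta^2$. Thus Eq. (16) holds with $M=\kappa_4/\delta$, for a small constant $\kappa_4$.

Lemma 2(iv) gives $Ev^{-2}\le C\delta^2$, and Eqs. (14) and (16) give
$$|\theta-\theta^*|\le C(v^{-1}+\delta^2v).\tag{18}$$
By Eqs. (1) and (15), $\Delta\le C\delta^2\le C/D^2$. Since $\sqrt\rho\le C/D$, Lemma 2(i) completes the proof of Eq. (4).

For Eq. (5), put
$$G(x,h)=\int_{1/\delta}^x(\theta(x',h)-\theta^*)\,dx'.$$
By Eqs. (14) and (16), $G\ge-C$ everywhere. By Eq. (18), $G\le C(1+|\ln\delta v|+\delta^2v^2)$, whose mean in our steady state is at most $C$.

Now take any steady state $(X_1,H_1,Y_1)$, with parameters $D_1$ and $\Delta_1$. Averaging the Bellman inequality from Eq. (2) gives
$$\rho EG(X_1,H_1)\le\Delta_1+\nu D_1+\text{const}.$$
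The constant is the same for all steady states, and equality holds for ours. If $D_1\le D$, subtraction gives $\Delta-\Delta_1\le C\rho$.

*Step 6: Attained backlogs.* Fix $\alpha$. By Eq. (9), $\theta$ depends continuously on $\varepsilon$ in the supremum norm. Mixtures and weak limits of steady states are steady states, and Eq. (15) gives uniform integrability locally in $\varepsilon$. So the attained values of $D$ form a compact interval that depends upper semicontinuously on $\varepsilon$. Their union over $\varepsilon>0$ is therefore an interval. It contains a value at most $C/\kappa_1$, for large $\varepsilon$, and it is unbounded, by Eq. (17). ∎

*Appendix D: Proof of Lemma 3*

In this proof, constants may depend on the sequence and on the compact intervals chosen.

Pass to a subsequence along which $(X/n,H)$ converges in law to $(U,H)$. By Eq. (1), $nb$ is bounded in $L^2$. Let $G$ be smooth, with $G'$ compactly supported. Eq. (11), applied to multiples of $G(x/n)$, shows that $U$ and $H$ are independent. Eq. (10) with $f'=G(x/n)$ gives
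$$E\big[nb\,G(X/n)+\tfrac{\sigma^2}2G'(X/n)\big]\to0.\tag{19}$$
Hence $|EG'(U)|\le C\sup|G|$, so $U$ has a bounded density $\psi$. Let $\mathcal I$ be the interior of the convex hull of its support.

Fix $[u_1,u_2]\subset\mathcal I$. For each $h$, the events $\{X<nu_1,H=h\}$ and $\{X>nu_2,H=h\}$ have probability bounded below for large $n$. Since $b$ is monotone in $x$, it follows that $|b(x,h)|\le C/n$ on $[nu_1,nu_2]$. On this interval $\theta$ is therefore bounded. For a fixed state $k$ with $r_k^*>0$, we also get $|\theta(x,k)-\theta^*|\le C/n$.

Start the chain at $(nu,h)$, where $[u-3\eta,u+3\eta]\subset(u_1,u_2)$. Let $\tau_1$ be the first time at which $|x_t-nu|\ge\eta n$. Let $\tau$ be the first time $t\ge\tau_1$ at which $h_t=k$ or $|x_t-nu|\ge2\eta n$. Steps are bounded and the channel is irreducible, so the probability of stopping with $h_\tau\ne k$ is at most $Ce^{-\kappa n}$.

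Before $\tau_1$, the displacement is a martingale with bounded increments plus $O(1+t/n)$. Doob's inequality gives $\Pr(\tau_1\le sn^2)\le Cs$ for small $s$ and large $n$. Since $\rho_nn^2\to\infty$, we conclude that $E\alpha_n^\tau\to0$.

Iterating the equality in Eq. (3) up to time $\tau$ now gives
$$n(\theta(nu,h)-\theta^*)=E\sum_{t<\tau}\rho_n\alpha_n^t\,n(w_n(z_t)-\theta^*)+o(1).$$
The expected total weight in this sum tends to 1, and $z_t/n\in[u-3\eta,u+3\eta]$. The left side is bounded when $h=k$. Since $u$ and $\eta$ are arbitrary, the non-decreasing functions $n(w_n(n\cdot)-\theta^*)$ are locally bounded on $\mathcal I$.

By Helly's theorem, a subsequence of these functions converges to $-\mu\beta$, for some non-increasing $\beta$. Letting $\eta\to0$ shows that $n(\theta(nu,h)-\theta^*)\to-\mu\beta(u)$ for every $h$, at every continuity point of $\beta$.

By monotonicity and the continuous mapping theorem,
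$$(X/n,\ nb,\ n^2\ell)\ \Rightarrow\ \big(U,\ \mu s_H\beta(U),\ \tfrac12\mu^2s_H\beta(U)^2\big).$$
Eq. (19) becomes $E[\beta(U)G(U)+G'(U)]=0$. Thus $\psi'=\beta\psi\in L^1(\mathbb R)$ in the sense of distributions. So $\psi$ is regular, and it is proportional to $\exp\int\beta$ on $\mathcal I$. This proves (ii). Since $S\mu^2/2=\Gamma/8$, Fatou's lemma gives (iii).

Finally, $\beta$ is negative at some continuity point, because $\psi$ is a continuous density. Lemma 2(iii) with $\delta=\kappa/n$ shows that $X/n$ is uniformly integrable, which completes (i). ∎

*Appendix E: Proof of Theorem 2*

Suppose that $\limsup D_j^2\Delta_j\le B\Gamma/8$ with $B<8$. Since $D_{j+1}/D_j\to1$, for each rational $m\in(0,1]$ we can choose indices $j(m,n)$ with $D_{j(m,n)}/n\to m$ as $n\to\infty$.

Apply Lemma 3 to each of these sequences, along a common diagonal subsequence. We obtain regular densities $\psi^{(m)}$ with mean $m$ and $I(\psi^{(m)})m^2\le B$. Each is positive exactly on an open interval $\mathcal I_m$.

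The quantity
$$n\ln\frac{w(nu)}{w(nu')}=n\ln\frac{F'(nu)}{F'(nu')}$$
does not depend on $\alpha$ or $\lambda$. By Eq. (6), its limit for almost all $u,u'\in\mathcal I_m$ is
$$-\frac\mu{\theta^*}\big[(\ln\psi^{(m)})'(u)-(\ln\psi^{(m)})'(u')\big].$$
Hence $\ln(\psi^{(m)}/\psi^{(m')})$ is affine on $\mathcal I_m\cap\mathcal I_{m'}$. Two such intervals that overlap must be equal. Otherwise one density would vanish at an endpoint where the other is positive.

We have $\sup\psi^{(m)}\le I(\psi^{(m)})^{1/2}<3/m$. A density with this bound has its mean at distance at least $m/6$ from each end of its support. Thus $\mathcal I_m\supset(5m/6,7m/6)$, and intervals for nearby values of $m$ overlap. All the intervals therefore coincide.

It follows that each $\psi^{(m)}$ is a tilt $\psi_s$ of $\psi=\psi^{(1)}$, with $s\ge0$. The mean of $\psi_s$ is continuous and strictly decreasing in $s$, so these values of $s$ are dense in $[0,\infty)$. The function $I(\psi_s)$ is continuous by dominated convergence. Hence $I(\psi_s)m(\psi_s)^2\le B$ for all $s>0$, contradicting Lemma 4. ∎

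*Appendix F: Proof of Theorem 3*

In both parts we show that, with $v=x+x_0$ and for large $n$,
$$\frac\kappa n-\frac Cv\le\theta-\theta^*\le-\frac{3\mu}{2v}+C\Big(\frac1n+\frac v{n^2}\Big).\tag{20}$$
The constants may depend on $\alpha$ and $\gamma$, but not on $n$.

Given Eq. (20), Lemma 2(iii) shows that steady states exist and that $X/n$ has uniformly exponential tails. Lemma 2(iv) with $j=1$ gives $E(n/v)^2\le C$. With $j=5/4$, it then gives $E(n/v)^{9/4}\le C$. By Eq. (1),
$$n^2\ell\le C(n/v+1+v/n)^2,$$
which is uniformly integrable. Lemma 3 therefore applies, with convergence in its part (iii). It remains to verify Eq. (20) and to identify $\psi$ from Eq. (6).

(i) Here $w(z)=(\theta^*+\mu/n)z/(z+z_0)$ is bounded, so the steps of the chain are bounded. Starting from a large $x$, we have $z_t\ge x/2$ and $|w(z_t)-w(x)|\le C(t+1)/x^2$ for $t\le\kappa x$. Iterating the equality in Eq. (3) over these slots gives
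$$\theta(x,h)=w(x)+O(x^{-2}).$$
Since $\theta^*z_0=\gamma\mu\ge2\mu$, this proves Eq. (20) for $x\ge x_1$, with $x_1$ a constant. For $x<x_1$, use $0\le\theta(x,h)\le\theta(x_1,h)$ and take $x_0\ge x_1$.

Eq. (6) gives $\psi'/\psi=\gamma/u-1$. Since $\psi$ vanishes at the ends of its interval, that interval is $(0,\infty)$, and $\psi\propto u^\gamma e^{-u}$. This density has $m=\gamma+1$ and $I=1/(\gamma-1)$. All subsequences give the same limit, which proves (i).

(ii) Take $\alpha=0$, $\lambda=1$, and a cost that depends on the target:
$$F_n'(z)=w(z)=\frac{\theta^*z}{z+2\mu/\theta^*}+\frac{\mu z}{n^2}.$$
By Eq. (3), $\theta\le w(x)$. Hence $y\le C+Cx/n^2$, so $z\ge x/2$ for large $x$ and $n$. For such $x$, we have $\theta=w(z)\ge w(x/2)$. These two bounds, together with $\theta\ge0$, give Eq. (20).

Now $\psi'/\psi=2/u-u$, so $\psi\propto u^2e^{-u^2/2}$. This density has $m^2=8/\pi$ and $I=3$. Thus $D/n\to\sqrt{8/\pi}$ and $D^2\Delta\to3\Gamma/\pi$. Since $\Delta^*$ is non-increasing, (ii) follows. ∎
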